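# A DETERMINISTIC INVERTIBILITY CONDITION FOR RECTIFIER LAYERS WITH MARGIN n / log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invertibility of a rectifier layer of width $n$ is co-NP-hard to decide, so it is usually certified by conservative sufficient conditions. In this paper, we give a sufficient condition that is strictly weaker than that of Wang, An, Liu and Li. For rational data and prescribed weights $w_i\in(0,1]$, it holds whenever the layer is invertible with a margin of $1/w_i$ at neuron $i$. It is decided deterministically in time $2^{O(w_1+\cdots+w_n)}$ times a polynomial. In particular, a uniform margin of $n/\log n$ suffices in polynomial time, whereas the best earlier guarantee known to us needs a margin of order $n$. Under the Gap Exponential Time Hypothesis, the order $n/\log n$ is optimal. The constants in the running time are very large.

## 1. Introduction.

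A hidden layer preserves the information in its input only if it is one-to-one. For residual rectifier networks, Wang, An, Liu and Li [17] reduce this question to the equation $\max(0,x)=Ax+b$. Their main theorem gives uniqueness of the solution for every $b$ when $\frac12(A+A^T)\prec AA^T$.

An exact criterion is known, but it is co-NP-hard to check [3, 9]. A useful condition should therefore be checkable in polynomial time and miss few invertible layers. We measure the second property by the *margin* that a condition needs. This is a factor such that the condition holds for every layer which stays invertible when its nonlinear part is amplified by that factor.

This paper makes three contributions: i) a deterministic polynomial-time condition with margin $n/\log n$; ii) an extension to a separate prescribed margin for each neuron, in time singly exponential in the sum of the reciprocal margins; and iii) an application to residual units. A short reduction shows that the order in i) is optimal under the Gap Exponential Time Hypothesis (Gap-ETH).

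**Related work:** With $B=(2A-I)^{-1}$, the condition of [17] reads $\|B\|_2<1$, which is the condition of Mangasarian and Meyer [10] for absolute value equations. Another standard condition is $\rho(|B|)<1$ [14]. Rump [15] proved that it needs a margin of at most $(3+2\sqrt2)n$, and Zhang [19] recently lowered this to $n$. The constant-factor bounds discussed in [8] concern a different problem, in which all entries of a matrix are perturbed equally. See [9] for a survey.

Our scaling lemma follows the capacity method of Gurvits [7] and of Anari and Oveis Gharan [1]. Removing variables gradually with limited independence is an idea from derandomization [5]. We combine it with a second kind of step, whose enumeration cost is paid for by the growth of a determinant. The lower bound combines the Max-Cut reduction of Poljak and Rohn [13] with a matrix of Rump [15].

**Organization.** Section 2 states and proves the condition. Section 3 treats residual units and compares the condition with earlier ones. Section 4 proves the lower bound, and Section 5 concludes.

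## 2. Nonsingularity of rectifier linear transform.

We study the equation
$$\max(0,x)=Ax+b,\qquad A\in\mathbb R^{n\times n}.\tag{1}$$
If $(2A-I)x=0$ for some $x\ne0$, then $x$ and $-x$ solve (1) for the same $b$. We therefore assume that $B=(2A-I)^{-1}$ exists. Then (1) becomes $x-B|x|=-2Bb$, and the condition of [17],
$$\tfrac12(A+A^T)\prec AA^T,\tag{2}$$
is equivalent to $\|B\|_2<1$.

For a square matrix $C$ with principal submatrices $C_S$, put
$$p_C(\delta)=\det(I+\operatorname{diag}(\delta)C)=\sum_S\det(C_S)\prod_{i\in S}\delta_i .$$
This polynomial is affine in each variable and is unchanged by diagonal similarity of $C$. The *sign-real spectral radius* $r(C)$ [15] is the reciprocal of the least $\|\delta\|_\infty$ over the real zeros of $p_C$, or $0$ if there are none. Thus $r(C)<1$ means that $p_C>0$ on $[-1,1]^n$.

We use the following exact criterion ([18]; see [9, Theorem 7]):
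$$x-B|x|=c\ \text{ has exactly one solution for every }c\iff r(B)<1.\tag{3}$$
Below, $\log$ has base two and $\operatorname{Box}(w)=\{\delta\in\mathbb R^n:|\delta_i|\le w_i\text{ for all }i\}$.

**Theorem 1.** *For rational $A$ with $2A-I$ nonsingular and rational $w\in(0,1]^n$, there is a condition $\mathcal N(A,w)$ with the following properties.*

1. *If $\mathcal N(A,w)$ holds, then (1) has exactly one solution for every $b$.*
2. *$\mathcal N(A,w)$ holds if (2) holds. It also holds if*
$$r(\operatorname{diag}(w)^{-1}B)<1.\tag{4}$$
3. *$\mathcal N(A,w)$ is decided deterministically in time $2^{O(\|w\|_1)}$ times a polynomial in the bit size of $(A,w)$.*

*In particular, for every fixed $c>0$, a sufficient condition decidable in deterministic polynomial time covers both (2) and all $A$ with $r(B)<\min\{1,c\log n/n\}$.*

By (3), condition (4) says that (1) stays uniquely solvable for every $b$ when the $i$th rectifier $(x_i+|x_i|)/2$ is replaced by $(x_i+|x_i|/w_i)/2$. For instance, $w=(1,\dots,1)$ gives the exact criterion, and $w_i=k/n$ gives margin $n/k$ in time $2^{O(k)}$ times a polynomial.

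The theorem follows from the next statement, which is proved in Sections 2.1–2.4.

**Proposition 2.** *There is a deterministic algorithm which, given rational $C$ and $w\in(0,1]^n$, accepts if $r(C)<1$ and rejects if $p_C$ has a zero in $\operatorname{Box}(w)$. Its running time is $2^{O(\|w\|_1)}$ times a polynomial in the input size.*

**Proof of Theorem 1.** Let $\mathcal N(A,w)$ mean that either (2) holds or the algorithm accepts $C=\operatorname{diag}(w)^{-1}B$ with weights $w$. In the second case $p_C$ has no zero in $\operatorname{Box}(w)$, so $r(B)<1$. In the first case $r(B)\le\|B\|_2<1$. Hence (3) gives the first claim. The other claims follow from Proposition 2. ∎

### 2.1. A computable determinant bound.

For a real square matrix $X$, let
$$\operatorname{cap}(X)=\inf_D\det(I+X_D^TX_D),\qquad X_D=DXD^{-1},$$
where $D$ ranges over the positive diagonal matrices.

**Lemma 3.** *If $v\ge0$ and $|\det X_S|\le\prod_{i\in S}v_i$ for all $S$, then $\operatorname{cap}(X)\le\prod_i(1+v_i)^2$.*

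**Proof.** By taking a limit, we may assume $v>0$. A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Differentiation and substitution of a real value for a variable preserve stability, unless the result is identically zero [16].

The polynomial $f_n(x,y)=\det(\operatorname{diag}(x)+X^T\operatorname{diag}(y)X)$ is stable, because the matrix has positive definite imaginary part on that domain. By the Cauchy–Binet formula, $f_n$ is multi-affine with nonnegative coefficients. The coefficient of $\prod_{i\in S}y_i\prod_{i\notin S}x_i$ is $(\det X_S)^2$.

For $i=n,\dots,1$, write
$$f_i=\alpha+\beta x_i+\gamma y_i+\kappa x_iy_i,\qquad\text{and set}\quad f_{i-1}=\beta+\gamma/v_i .$$
The polynomial $f_{i-1}$ arises by substituting $(x_i,y_i)=(t,t/v_i)$ and differentiating at $t=0$. It is nonzero, since $\beta$ contains the monomial $x_1\cdots x_{i-1}$. Hence it is stable.

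Fix positive values of the variables other than $x_i,y_i$. At $y_i=\sqrt{-1}$, the root of $f_i$ in $x_i$ has imaginary part $(\alpha\kappa-\beta\gamma)/(\beta^2+\kappa^2)$. Stability therefore gives $\alpha\kappa\le\beta\gamma$, and so
$$\inf_{t>0}\Big(\frac\alpha t+\beta+\gamma+\kappa t\Big)\le(\sqrt\beta+\sqrt\gamma)^2\le(1+v_i)(\beta+\gamma/v_i).$$
Thus the numbers $c_i=\inf_{d>0}f_i(d,d)/(d_1\cdots d_i)$ satisfy $c_i\le(1+v_i)c_{i-1}$. Finally, $c_n=\operatorname{cap}(X)$ and
$$c_0=\sum_S\frac{(\det X_S)^2}{\prod_{i\in S}v_i}\le\prod_i(1+v_i).\qquad∎$$

**Lemma 4.** *For rational $X$, a rational $D$ with $\det(I+X_D^TX_D)\le2\operatorname{cap}(X)$ can be found in deterministic polynomial time.*

**Proof.** Put $D=\operatorname{diag}(e^{x_i})$ and $g(x)=\ln\det(I+X_D^TX_D)$. Then $e^{g/2}$ is the Euclidean norm of the vector of all minors of $X_D$, including the empty minor $1$. It follows that $g$ is convex and $|\partial_ig|\le2$.

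Choose $\Gamma\ge2$ of polynomial bit size such that $e^{g(0)}\le\Gamma^2$ and every nonzero $|X_{ij}|$ lies in $[1/\Gamma,\Gamma]$. Suppose $g(x)\le g(0)$. Then the entries of $X_D$ have modulus at most $\Gamma$, so $X_{ij}\ne0$ implies $x_i-x_j\le2\ln\Gamma$.

Take $\gamma>2\ln\Gamma$. Sort the coordinates of $x$, and shorten to $\gamma$ every consecutive gap that exceeds $\gamma$. An entry of $X_D$ that changes has modulus at most $\Gamma e^{-\gamma}$ before and after. Each minor therefore changes by at most $n\cdot n!\,\Gamma^ne^{-\gamma}$. For a suitable polynomially bounded $\gamma$, the norm $e^{g/2}\ge1$ changes by at most $0.1$.

So the minimum of $e^g$ on $[0,n\gamma]^n$ is at most $1.21\operatorname{cap}(X)$. The ellipsoid method [6] minimizes $g$ on this box to within $0.1$. Rounding $D$ to a rational matrix costs another $0.1$, and $1.21e^{0.2}<2$. ∎

Write $H=I+X^TX$ and $Q=XH^{-1}$. We call $X$ **$K$-bounded** if
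$$\det H\le2^K\qquad\text{and}\qquad\sum_i|Q_{ii}|\le K.$$

**Lemma 5.**

(a) *If $X$ is $K$-bounded, then $\|Q\|_F^2\le K$, $\|I-H^{-1}\|_F^2\le K$, and $|p_X|\le e^{3K/2}$ on $[-1,1]^n$.*

(b) *If $r(C)<1$ and $v\in[0,1]^n$, then the matrix $X$ obtained by scaling $\operatorname{diag}(v)C$ as in Lemma 4 is $(4\|v\|_1+1)$-bounded.*

**Proof.** In terms of the singular values $\sigma_i$ of $X$, both squared norms are at most $\sum_i\sigma_i^2/(1+\sigma_i^2)\le\ln\det H$.

Let $u\in[-1,1]^n$, $U=\operatorname{diag}(u)$ and $Y=I+UX$. Then $Y^TY\preceq H+UX+X^TU$. Applying $\det M\le e^{\operatorname{tr}M-n}$ to the positive semidefinite matrix $M=H^{-1/2}Y^TYH^{-1/2}$ gives
$$|p_X(u)|\le(\det H)^{1/2}\exp\Big(\sum_iu_iQ_{ii}\Big).\tag{5}$$
This proves (a).

For (b), multi-affine interpolation gives
$$p_C(\delta)=\sum_{s\in\{\pm1\}^n}2^{-n}p_C(s)\prod_i(1+s_i\delta_i).$$
The weights $2^{-n}p_C(s)$ are positive and sum to one. Hence $|\det C_S|\le1$ for all $S$, and $p_C(\delta)\ge\prod_i(1-|\delta_i|)$ on the cube. Lemmas 3 and 4 now give $\det H\le2e^{2\|v\|_1}\le2^{4\|v\|_1+1}$.

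Take $u_i=-\frac12\operatorname{sign}Q_{ii}$. Then $p_X(u)\ge\prod_i(1-v_i/2)\ge e^{-\|v\|_1}$. By (5),
$$\sum_i|Q_{ii}|\le2\|v\|_1+\ln\det H\le4\|v\|_1+1.\qquad∎$$

### 2.2. The proposed testing algorithm.

Write $p=p_C$. Whenever $p(\delta)\ne0$,
$$p(\delta+\eta)=p(\delta)\,p_{G(\delta)}(\eta),\qquad G(\delta)=C(I+\operatorname{diag}(\delta)C)^{-1}.\tag{6}$$

We first remove the set $S=\{i:w_i>1/2\}$, which has at most $2\|w\|_1$ elements. For each $s\in\{\pm1\}^S$, reject if $p(s,0)\le0$. Otherwise, test the principal submatrix of $G(s,0)$ on the remaining indices, if any remain. Accept if all these tests accept. By (6) and multi-affinity, this reduces Proposition 2 to the case $w_i\le1/2$, which we now assume.

The algorithm enumerates boxes with fewer and fewer nonzero sides, until their vertices can be checked directly.

**Parameters.** Put
$$k=\lceil\|w\|_1\rceil+\lceil\log 2n\rceil,\qquad K=20k.$$
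Let $R_0$ be a large power of two, independent of the input. Let $\lambda_j$ be the largest power of two with $\lambda_j^{200}\le R_j$, and set $R_{j+1}=\lambda_jR_j$. Then $\log R_j$ grows geometrically, and $\log R_j\le400\log\lambda_j$. We take $R_0$ large enough for Lemmas 7 and 8 below, and so that
$$\lambda_0\ge2^{2000},\qquad\sum_{j\ge0}\frac{\log R_j}{\lambda_j}\le\frac1{100}.\tag{7}$$

**Nodes.** A node consists of a cost $c\ge0$ and a vector $v\in[0,1]^n$ whose nonzero entries are powers of two. Index $i$ is *at level $j$* if $1/R_{j+1}\le v_i<1/R_j$.

There are $n$ roots, each of cost zero. To form them, round every $\max\{w_i,1/(2n)\}$ up to a power of two, and then replace one coordinate by $1$.

Each node is processed as follows.

1) Scale $\operatorname{diag}(v)C$ by Lemma 4, obtaining $X$ and its matrices $H,Q$. Reject if $X$ is not $K$-bounded. If $c>3K$, stop processing this node.

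2) If every nonzero $v_i$ is at least $1/R_0$, evaluate $p$ at the vertices of $\operatorname{Box}(v)$. Reject if some value is nonpositive. Otherwise stop processing this node.

3) Let $j$ be the largest occupied level, and write $R=R_j$, $\lambda=\lambda_j$ and $J=\lceil22K/\log\lambda\rceil$. Call an index at level $j$ *light* if its row of $Q$ has squared norm at most $\lambda^{-20}$, and *heavy* otherwise. Let $V$ be the shortest initial segment of the light indices with $\sum_{i\in V}v_i\ge\lambda$. If none exists, let $V$ consist of all light indices and call the node *closing*.

4) *Raising.* For every $T\subseteq V$ with $1\le|T|\le J$, create a child by setting $v_i=1$ on $T$ and adding $|T|\log\lambda$ to the cost.

5) *Thinning.* Let $(\xi_i)_{i\in V}$ be 8-wise independent bits with $\Pr(\xi_i=1)=Rv_i$. Put $\zeta_i=\xi_i/(Rv_i)-1$ on $V$, and $\zeta_i=0$ elsewhere. For every outcome with $\sum_iv_i\zeta_i\le1$, create a child of the same cost by setting $v_i=\xi_i/R$ on $V$. At a closing node, also set $v_i=1/R$ at every heavy index.

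The algorithm accepts if no node rejects.

The set $V$ has total weight at most $2\lambda$, and each of its weights is at least $1/(\lambda R)$. Therefore
$$|V|\le2\lambda^2R,\qquad\mathbb E\zeta_i=0,\qquad|\zeta_i|\le\lambda,\qquad|v_i\zeta_i|\le1/R.\tag{8}$$
To generate the bits, take the smallest field of characteristic two with at least $\max\{|V|,\lambda\}$ elements. Evaluate a uniform polynomial of degree at most seven at $|V|$ distinct points. Let $\xi_i$ indicate that the $i$th value lies in a fixed subset of density $Rv_i$. This sample space has $R^{O(1)}$ outcomes, and the algorithm enumerates all of them.

**Lemma 6.** *Every node has $\|v\|_1\le4k$ and is reached with at most $2k$ thinnings. The running time is $2^{O(k)}$ times a polynomial in the input size.*

**Proof.** We use induction along a path from a root. An occupied level has $R_j<2n$, so there are at most $k$ such levels.

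Once $j$ is the largest occupied level, no index enters it. A non-closing thinning removes weight at least $\lambda_j$ from it, and a closing thinning empties it. So there are at most $4k/\lambda_j+1$ thinnings at level $j$. By (7), there are at most $1.04k$ in all.

Only nodes with $c\le3K$ have children, so every cost is at most $25K+\log2n\le26K$. The total weight of a node has four sources:

- The root has weight at most $2\|w\|_1+2\le2k$.
- Each thinning adds at most $1$ on $V$, for a total of at most $1.04k$.
- A closing node has at most $K\lambda_j^{20}$ heavy indices, by Lemma 5(a). They add at most $K/\lambda_j$, for a total of at most $0.2k$.
- Raisings add at most $26K/\log\lambda_0\le0.26k$.

The sum is less than $4k$.

Given the current node, a thinning has a self-delimiting description of $O(\log R_j)$ bits. By (8), a raising has one of $O(|T|\log\lambda_j)$ bits. A whole path is therefore described by
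$$O\Big(\log n+26K+\sum_{j:R_j<2n}(4k/\lambda_j+1)\log R_j\Big)=O(k)$$
bits, by (7) and the geometric growth of $\log R_j$. So there are $2^{O(k)}$ nodes. Each use of step 2 evaluates at most $2^{4kR_0}$ determinants. ∎

### 2.3. The effect of thinning.

Fix a node that reaches step 3 and a point $\delta\in\operatorname{Box}(v)$. Put $\eta_i=\delta_i\zeta_i$ and
$$h(z)=p(\delta+z\eta)=\sum_mh_mz^m .$$
If the outcome creates a child, then $\delta+\eta$ lies in the box of that child. We compare $h(1)$ with $h(0)$ by treating high and low degrees separately.

**Lemma 7.** *With probability at least $3/4$, $\ \sum_{m>J}|h_m|\le e^{-K}/4$.*

**Proof.** Write $\delta_i=v_iu_i$ with $|u_i|\le1$, and set
$$P=\operatorname{diag}(u)Q,\qquad F=H^{-1}-I+P,\qquad N=\operatorname{diag}(\zeta)P.$$
Then $h(z)=\det H\cdot\det(I+F+zN)$. Since $X$ is $K$-bounded,
$$\|P\|_F^2\le K,\qquad\|F\|_F^2\le4K,\qquad\operatorname{tr}F\le K,\qquad\|N\|_F\le\lambda\sqrt K.$$

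The rows of $P$ indexed by $V$ have squared norm at most $\lambda^{-20}$. In particular, $\sum_{i\in V}P_{ii}^2\le\lambda^{-10}\sum_i|Q_{ii}|\le\lambda^{-10}K$. Pairwise independence and (8) give
$$\mathbb E(\operatorname{tr}N)^2\le\lambda^{-8}K,\qquad\mathbb E(\operatorname{tr}FN)^2\le4\lambda^{-18}K,\qquad\mathbb E\|FN\|_F^2\le4\lambda^{-18}K,$$
$$\mathbb E\|N^2\|_F^2\le\lambda^2\,\mathbb E\|P\operatorname{diag}(\zeta)P\|_F^2\le\lambda^{-16}K.$$
In $\operatorname{tr}(N^2)=\sum_{i,l\in V}\zeta_i\zeta_lP_{il}P_{li}$, the terms with $i=l$ contribute at most $\lambda^{-8}K$. By 4-wise independence, the sum of the other terms has second moment at most $2\lambda^{-16}K$. Hence, with probability $1-O(\lambda^{-2})\ge3/4$,
$$|\operatorname{tr}N|,\ |\operatorname{tr}FN|,\ |\operatorname{tr}(N^2)|\le\lambda^{-3}K,\qquad\|FN\|_F,\ \|N^2\|_F\le\lambda^{-5}\sqrt K.\tag{9}$$

Assume (9), let $|z|=3\lambda$, and put $d(z)=\det(I-zN)$. Then
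$$h(z)d(z)=\det H\cdot\det(I+F-zFN-z^2N^2).$$
The inequality $|\det(I+Y)|\le\exp(\operatorname{Re}\operatorname{tr}Y+\frac12\|Y\|_F^2)$ gives
$$\ln|h(z)d(z)|\le(4+O(1/\lambda))K\le5K.$$

For every complex $x$ we have $|(1-x)e^{x+x^2/2}|\le e^{|x|^3}$. For $|x|\le1$ this is the standard bound for the Weierstrass factor. For $|x|\ge1$ it follows from $|(1-x)e^x|\le e^{|x|^2/2}$. By the Schur and Cauchy–Schwarz inequalities, the eigenvalues $x_i$ of $N$ satisfy
$$\sum_i|x_i|^3\le\|N\|_F\|N^2\|_F\le\lambda^{-4}K.$$
Applying the scalar inequality to each $zx_i$ gives
$$\ln|d(z)|\le|z||\operatorname{tr}N|+\tfrac12|z|^2|\operatorname{tr}(N^2)|+|z|^3\lambda^{-4}K\le K.$$

Since $d(0)=1$, the mean of $\ln|d|$ on the circle $|z|=3\lambda$ is nonnegative. So the mean of $\ln^+(1/|d|)$ is at most $K$, and the mean of $\ln^+|h|$ is at most $6K$. The function $\ln^+|h|$ is subharmonic, and the Poisson kernel is at most $2$ at points with $|z|\le\lambda$. Thus $|h|\le e^{12K}$ at those points. Cauchy's estimate gives
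$$\sum_{m>J}|h_m|\le e^{12K}\lambda^{-J}\le e^{12K}2^{-22K}\le e^{-K}/4.\qquad∎$$

**Lemma 8.** *Suppose that $p(\delta)\ne0$ and that $G=G(\delta)$ satisfies*
$$|\det G_T|\le(2\lambda)^{|T|}\qquad\text{for all }T\subseteq V\text{ with }|T|\le J.\tag{10}$$
*Then, with probability at least $3/4$, both $\sum_iv_i\zeta_i\le1$ and $\sum_{m=1}^J|h_m|\le|p(\delta)|/4$ hold.*

**Proof.** Restrict all matrices to $V$, and let $E=\operatorname{diag}(\eta)$. By (6), $h_m=p(\delta)e_m$, where $e_m$ is the sum of the principal minors of $EG$ of order $m$. For the second conclusion, it suffices to show that $|e_m|\le8^{-m}$ for $1\le m\le J$.

By (8), $\|\eta\|_1\le2\lambda^2$. So (10) gives $|e_m|\le(4\lambda^3)^m/m!$, which is at most $8^{-m}$ for $\lambda^4<m\le J$. It remains to treat $m\le L=\min\{J,\lambda^4\}$.

Consider a simple cycle with vertex set $T$ and length $\ell\le L$. Apply Lemma 3 to $G_T/(2\lambda\ell)$ with all weights equal to $1/\ell$. Its capacity is less than $e^2$, so some diagonal scaling of it has squared Frobenius norm at most $9$. Products along cycles are invariant under scaling. By the arithmetic–geometric mean inequality, the product of the entries of $G$ along the cycle has modulus at most
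$$(6\lambda\sqrt\ell)^\ell\le(6\lambda^3)^\ell .$$
Put $Y=G/(6\lambda^3)$. Closed walks decompose into cycles, so every closed walk of length at most $L$ has a $Y$-product of modulus at most $1$.

Fix $a\in V$. Let $\varphi_0$ be the indicator of $a$. For $1\le s\le L$ define, with $0/0=0$,
$$\varphi_s(l)=\max_i\varphi_{s-1}(i)|Y_{il}|,\qquad(Y^a_s)_{il}=\frac{\varphi_{s-1}(i)Y_{il}}{\varphi_s(l)}.$$
The matrices $Y_s^a$ do not depend on $\zeta$, and their entries have modulus at most $1$. The number $\psi_{a,m}=\varphi_m(a)$ is at most $1$ by the bound on closed walks. Telescoping along walks gives
$$\operatorname{tr}\big((EY)^m\big)=\sum_{a\in V}\eta_a\psi_{a,m}\,(Y_1^aEY_2^aE\cdots EY_m^a)_{aa}.\tag{11}$$

Consider the sums $\sum_iv_i\zeta_i$ and $\operatorname{tr}(EY)$, together with all entries of all matrices $Y^a_sEY^a_{s+1}$. There are at most $|V|^3L+2=O(\lambda^{10}R^3)$ such quantities. Each is a sum of $|V|$ centred, 8-wise independent terms of modulus at most $1/R$. Its eighth moment is therefore $O(|V|^4R^{-8})=O(\lambda^8R^{-4})$. By Markov's inequality, all of them have modulus at most $\lambda^{-18}$, except with probability
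$$O(\lambda^{162}/R)=O(\lambda^{-38})\le1/4 .$$

Assume this event, which includes $\sum_iv_i\zeta_i\le1$. For $m\ge2$, group the product in (11) into $\lfloor m/2\rfloor\ge m/3$ disjoint factors $Y_s^aEY_{s+1}^a$. Each remaining $E$, and the sum over $a$, contributes a factor of at most $2\lambda^2$. Hence
$$\big|\operatorname{tr}\big((EG)^m\big)\big|\le(12\lambda^5)^m\lambda^{-6m}\le8^{-m}.$$
For $m=1$ the same bound follows from $|\operatorname{tr}(EY)|\le\lambda^{-18}$. Newton's identities now give $|e_m|\le8^{-m}$ for $m\le L$ by induction. ∎

### 2.4. Correctness of the algorithm.

**Proof of Proposition 2.** The running time follows from Lemma 6. If $r(C)<1$, then every node passes step 1, by Lemmas 5(b) and 6 and the inequality $16k+1\le K$. Step 2 never rejects either, so the algorithm accepts.

Now let $p(\delta^\circ)=0$ with $\delta^\circ\in\operatorname{Box}(w)$, and suppose that the algorithm accepts. We construct a path on which every node has a point $\delta\in\operatorname{Box}(v)$ with
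$$p(\delta)\le-e^{-4k}\,2^{\,c-t},\tag{12}$$
where $t$ counts the thinnings so far.

*The root.* The function $e^{4k\tau}p(\tau\delta^\circ)$ equals $1$ at $\tau=0$ and $0$ at $\tau=1$. It attains its maximum on $[0,1]$ at some $\tau<1$, where its derivative is nonpositive. At the point $\tau\delta^\circ$ we thus have
$$p\ge e^{-4k},\qquad-\sum_i\delta_i^\circ\,\partial_ip\ge4kp .$$
Since $\|\delta^\circ\|_1\le k$, some $i$ has $|\partial_ip|\ge4p$. Moving coordinate $i$ by $1/2$ in the appropriate direction gives a value of at most $-e^{-4k}$. As $w_i\le1/2$, the new point lies in the box of the root with $v_i=1$.

*The next node.* Suppose that a node satisfies (12). Since $t\le2k$, we have $|p(\delta)|\ge e^{-K}$. The node passes step 1, so Lemma 5(a) gives $|p(\delta)|\le e^{30k}$. Therefore $c\le2k+34k\log e\le3K$.

Step 2 cannot apply, because $p$ would be negative at a vertex and the algorithm would reject. So the node reaches step 3, and there are two cases.

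Suppose first that (10) fails for some $T$. For $s\in\{\pm1\}^T$, extended by zeros, put $f(s)=p(\delta+s/2)/p(\delta)$. Let $\sigma$ be the sign of $\det G_T$. For uniform $s$, identity (6) gives
$$\mathbb E\Big[f(s)\Big(1+\sigma\prod_{i\in T}s_i\Big)\Big]=1+2^{-|T|}|\det G_T|\ge\lambda^{|T|}.$$
The factor multiplying $f(s)$ is a probability density, so some $s$ has $f(s)\ge\lambda^{|T|}$. The point $\delta+s/2$ then satisfies (12) at the child obtained by raising $T$.

Suppose instead that (10) holds. Some outcome satisfies the conclusions of both Lemma 7 and Lemma 8. That outcome creates a child, and
$$p(\delta+\eta)=h(1)\le p(\delta)+\tfrac14|p(\delta)|+\tfrac14e^{-K}\le\tfrac12p(\delta).$$
So this child satisfies (12).

The path can thus be continued indefinitely, which contradicts Lemma 6. ∎

## 3. Invertibility of residual units.

Consider a residual unit with $n$ hidden neurons,
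$$x\longmapsto x+U\max(0,Wx+b),\qquad U\in\mathbb Q^{d\times n},\quad W\in\mathbb Q^{n\times d}.\tag{13}$$
The units studied in [17] have $U=I$. Assume that $2I+WU$ is nonsingular, and put $B=-(2I+WU)^{-1}WU$.

Fix an output $y$. The maps $z=Wx+b$ and $x=y-U\max(0,z)$ give a bijection between the preimages of $y$ and the solutions of
$$z-B|z|=2(2I+WU)^{-1}(Wy+b).$$
Criterion (3) and Proposition 2 give the following.

**Corollary 9.** *For units (13) with $2I+WU$ nonsingular and rational $w\in(0,1]^n$, there is a deterministic test that accepts only units that are bijective for every $b$. It accepts whenever $\|B\|_2<1$ or $r(\operatorname{diag}(w)^{-1}B)<1$. Its running time is $2^{O(\|w\|_1)}$ times a polynomial in the input size.*

### 3.1. Comparison to earlier conditions.

For $U=I$, the inequality $\|B\|_2<1$ is equivalent to $-(W+W^T)\prec2I$. This is the strict form of the inequality in [17, Corollary 2], and it contains the contraction condition $\|W\|_2<1$ of [2].

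Condition (2) has no finite margin. The matrix $B=\left(\begin{smallmatrix}\varepsilon&1\\0&\varepsilon\end{smallmatrix}\right)$ violates it for every $\varepsilon>0$, although $r(B)=\varepsilon$.

The conditions $\rho(|B|)<1$ and $\|DBD^{-1}\|_2<1$ both force $\rho(B)<1$. The new condition does not. Let $T_n=(\operatorname{sign}(j-i))_{i,j}$ be Rump's matrix [15], and let $\mathbf J_n$ be the all-ones matrix. The matrices $T_n\pm\mathbf J_n$ are triangular, and $p_{T_n+t\mathbf J_n}$ is affine in $t$. Hence
$$p_{T_n+t\mathbf J_n}(\delta)=a_+(\delta)+t\,a_-(\delta),\qquad a_\pm(\delta)=\frac{\prod_i(1+\delta_i)\pm\prod_i(1-\delta_i)}2.\tag{14}$$
For even $n$, it follows that $\det T_n=1$, $r(T_n)=1$ and $\rho(T_n)=\cot(\pi/2n)$. Every condition that forces $\rho(B)<1$ therefore needs a margin of order at least $n$. In contrast, Theorem 1 certifies $B=(\lceil\log n\rceil/n)\,T_n$ in polynomial time.

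Unequal weights give further cases. Take even $n$, $w_i=1/i$ and $B=0.99\operatorname{diag}(w)T_n$. Then (4) holds and $\|w\|_1\le1+\ln n$, so the test accepts in polynomial time. The leading $2\times2$ block shows that $r(B)>0.7$, so no uniform margin of $1.5$ is available. By (14), $\rho(B)=1/y$, where $y$ solves $\sum_i\arctan(y/i)=\pi/2$. Thus $\rho(B)\to\infty$ as $n\to\infty$.

## 4. Optimality of the uniform margin.

We use Gap-ETH [4, 11] in the following form. There are rational $\kappa,\gamma\in(0,1)$ such that no deterministic algorithm distinguishes, in time $O(2^{\gamma M})$, satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment falsifies at least $\kappa M$ clauses.

**Proposition 10.** *Assume Gap-ETH, and let $n\varepsilon(n)/\log n\to\infty$. Then no sufficient condition for (1) to be uniquely solvable for every $b$ is both decidable in deterministic polynomial time and satisfied whenever $r(B)<\varepsilon(n)$.*

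**Proof.** We begin with the standard reduction to Max-Cut [12]. Replace each clause $a\vee b\vee c$ by not-all-equal constraints on $(a,b,y)$ and $(\neg y,c,z)$. Here $y$ is new for each clause and $z$ is common to all clauses. Take a vertex for each literal, a triangle for each constraint, and an edge between a variable and its negation for each occurrence of the variable.

Some maximum cut separates all complementary literals, since moving the less frequent literal of an unseparated pair never decreases the cut. The multigraph has $d=O(M)$ vertices. Its maximum cut is $10M$ in the satisfiable case, and at most $h=(10-2\kappa)M$ in the other case.

Let $\mathcal L$ be its Laplacian, and put
$$C=\begin{pmatrix}0&\mathbf J_d\\ \mathcal L/(4h)&0\end{pmatrix},\qquad\text{so that}\quad p_C(\delta,\delta')=1-\frac{\delta'^{\,T}\mathcal L\delta}{4h}.$$
Since $\mathcal L\succeq0$, the maximum of $\delta'^{\,T}\mathcal L\delta$ on the cube is four times the maximum cut. In the satisfiable case, $p_C$ has a zero whose coordinates all have modulus $\sqrt{1-\kappa/5}=\tanh\theta$, where $\theta$ is a constant. In the other case, $p_C>0$ on the open cube.

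For even $N$, let $\widehat C=C\otimes\mathbf J_N+I\otimes T_N$, which has order $n=2dN$. Split $\delta\in\mathbb R^n$ into blocks $\delta^i$ of length $N$. By (14) and the matrix determinant lemma,
$$p_{\widehat C}(\delta)=\det\big(\operatorname{diag}(a_+(\delta^i))+\operatorname{diag}(a_-(\delta^i))\,C\big).$$
The coefficient of the full monomial shows that $\det\widehat C=1$. If $\delta^i_l=\tanh\theta_{il}$, then $a_+(\delta^i)>0$ and $a_-(\delta^i)/a_+(\delta^i)=\tanh\sum_l\theta_{il}$. So $r(\widehat C)\ge N/\theta$ in the satisfiable case, and $r(\widehat C)\le1$ in the other case.

Put $B=(\lceil\theta\rceil/N)\widehat C$ and $A=(I+B^{-1})/2$. In the satisfiable case $r(B)\ge1$, so the condition fails by (3). In the other case $r(B)=O(M/n)$.

Fix $\beta>0$ and take $N=2^{\lceil\beta M\rceil}$. Then $M\le(\log n)/\beta$, so in the second case $r(B)<\varepsilon(n)$ for large $M$. The condition thus separates the two cases in time $2^{O(\beta M)}\operatorname{poly}(M)$. For small $\beta$ this contradicts Gap-ETH. ∎

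## 5. Conclusion.

The condition of [17] can be weakened to cover every rational rectifier layer that is invertible with margin $n/\log n$, while remaining decidable in deterministic polynomial time. Under Gap-ETH this order cannot be lowered. The same holds for prescribed unequal margins, as far as the algorithm is concerned: it runs in polynomial time whenever their reciprocals sum to $O(\log n)$. The constants are far too large for practical use, and finding a practical test with the same guarantee remains open.
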